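\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On the worst-case runtime of Monte Carlo multiple testing\\ with bounded error for monotone procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple testing procedure is to be applied to $m$ p-values that are accessible only through Monte Carlo simulations, with a uniform bound on the probability of any wrong decision. This article determines, up to logarithmic factors, how many simulations this takes in the worst case over all monotone procedures. Suppose the p-values have marginal densities bounded away from zero and infinity, and all but $s$ decisions are required with a fixed high probability. Then an expected runtime of order $mJv/(s+1)^2$ suffices up to a squared logarithm. Here $v\ge(s+1)^2$ bounds the variance of the number of rejections, and $J$ is an information parameter of the joint distribution which equals $m$ under independence. Specially constructed procedures require this order from every algorithm when $J\ge2$ and both $m$ and $v/(s+1)^2$ are large. For independent p-values and fixed $s$, the worst case lies between constant multiples of $m^4$ and $m^4\log\log m$.
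\end{abstract}

\textit{Keywords:}
bounded error; closed testing; computational effort; expectation threshold; monotone procedure; multiple testing.

\section{Introduction}
Let $H_{01},\ldots,H_{0m}$ be hypotheses whose p-values $p=(p_1,\ldots,p_m)$ cannot be computed, as is typical of permutation and bootstrap tests. A Monte Carlo simulation for $H_{0i}$ returns a Bernoulli$(p_i)$ variable, independently of all others given $p$. The aim is to find the set $h(p)\subseteq\{1,\ldots,m\}$ which a given measurable procedure $h$ would reject. An algorithm chooses adaptively, and possibly at random, which hypothesis to simulate next. After $\tau$ simulations, its \emph{runtime}, it declares each hypothesis rejected, not rejected or undecided. It is \emph{$\epsilon$-valid} if, for every $p\in[0,1]^m$, the probability that some reported decision disagrees with $h(p)$ is at most $\epsilon$.

The procedure $h$ is \emph{monotone} if $p\le p'$ coordinatewise implies $h(p)\supseteq h(p')$. For such procedures, valid algorithms are obtained by evaluating $h$ at the end points of simultaneous confidence intervals \citep{GuoPeddada2008,GandyHahn2014,GandyHahn2016}. The runtime theory is more specialised. \cite{Hahn2018} shows that all but two Bonferroni decisions are available in finite expected time (see also \citealp[Theorem~2.1]{GandyRubinDelanchy2013}), whereas for step-up and step-down procedures the expected time until the first decision is infinite. \cite{Zhang2019} give bounds that match up to logarithms for reproducing the procedure of \cite{BenjaminiHochberg1995} on Monte Carlo p-values of a fixed sample size. \cite{Fischer2024} treat monotone procedures in general, but control their error rates without aiming to reproduce $h(p)$.

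This article asks how the runtime grows with $m$ over the whole monotone class. Let the p-values have marginal densities bounded above and below, and require all but $s$ decisions with a fixed high probability. Up to logarithms, the worst-case runtime is
\begin{equation}\label{eq:law}
\frac{mJv}{(s+1)^2},
\end{equation}
where $v\ge(s+1)^2$ bounds the variance of the number of rejections and $J$ measures the information about a common shift of the normal scores. Section~\ref{sec:upper} proves the upper bound. For independent p-values and fixed $s$, it also reduces the logarithmic loss to $\log\log m$ by means of the theorem of \cite{ParkPham2024}. Section~\ref{sec:lower} proves that \eqref{eq:law} is necessary for some procedure whenever $J\ge 2$ and both $m$ and $v/(s+1)^2$ are large. Under independence and for $v\ge2m$, this procedure can be chosen to control the false discovery rate. Section~\ref{sec:conclusions} discusses the scope of the results.

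\subsection{An infinite expected runtime is not generic}
One reason to study the size of the runtime is that its finiteness is unstable. Extend $h$ to $\mathbb R^m$ by truncating all coordinates to $[0,1]$, write $\one=(1,\ldots,1)$, and for $a\in[0,1]^m$ define
\[
h^a(p)=\{i: i\in h(p+a_i\one)\}.
\]
For monotone $h$, this is a monotone procedure with $h^a(p)\subseteq h(p)$. The perturbation, which is in the spirit of smoothed analysis \citep{SpielmanTeng2004}, can be arbitrarily small.

\begin{proposition}\label{prop:generic}
Let $h$ be monotone, let $p$ have any distribution and let $\epsilon\in(0,1)$. For Lebesgue almost every $a$, some $\epsilon$-valid algorithm for $h^a$ decides all but at most two hypotheses in finite expected time.
\end{proposition}
\begin{proof}
In round $j\ge1$, compute $\hat p$ such that $\|\hat p-p\|_\infty\le2^{-j}$ except with probability $\epsilon8^{-j}$. By Hoeffding's inequality, $O(j4^j)$ simulations suffice for fixed $m$ and $\epsilon$. Call $i$ decided if the two sets $h(\hat p+(a_i\pm2^{-j})\one)$ agree on it, and report the decisions of the first round that leaves at most two undecided. Monotonicity gives validity.

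Put $t_i(p)=\sup\{t\in\mathbb R:i\in h(p+t\one)\}$. If $\hat p$ is accurate and $i$ is undecided, then $|a_i-t_i(p)|\le2^{1-j}$. If $a$ is uniform on $[0,1]^m$ and independent of $p$, round $j+1$ is therefore reached with probability at most $(64m^3+\epsilon)8^{-j}$. Since $\sum_j j4^j8^{-j}<\infty$, Fubini's theorem gives the claim.
\end{proof}

\section{A runtime bound for all monotone procedures}
\label{sec:upper}
From now on $h$ is not perturbed, $m\ge3$, $s\ge0$ is an integer, and $\epsilon,\beta\in(0,1)$ are fixed. Given a distribution of $p$, define
\[
T_s(h)=\inf\E(\tau),
\]
where the infimum is over all $\epsilon$-valid algorithms that leave more than $s$ hypotheses undecided with probability at most $\beta$. This probability and the expectation include the randomness of $p$. An algorithm may be tuned to the distribution of $p$, but it has to be valid at every $p$. A positive $\beta$ is needed because of the infinite runtimes found by \cite{Hahn2018}.

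Write $R=|h(p)|$ for the number of rejections, $\Phi$ for the standard normal distribution function, and $\chi^2(X'\|X)$ for the chi-squared divergence of the law of $X'$ from that of $X$.

\begin{condition}\label{cond:marginal}
Each $p_i$ has a distribution function $F_i$ whose density lies between $1/K$ and $K$ on $[0,1]$.
\end{condition}

\begin{condition}\label{cond:shift}
For some $J\ge1$, the vector $X$ with entries $X_i=\Phi^{-1}(F_i(p_i))$ satisfies $\chi^2(X+t\one\|X)\le2Jt^2$ whenever $Jt^2\le1$.
\end{condition}

For a Gaussian copula with non-singular correlation matrix $\Sigma$, the divergence equals $\exp(t^2\one^\top\Sigma^{-1}\one)-1$. Condition~\ref{cond:shift} then holds with $J=\one^\top\Sigma^{-1}\one$. Independence gives $J=m$, and a common correlation $\rho$ gives $J=m/(1+(m-1)\rho)$.

\begin{theorem}\label{thm:upper}
Let $h$ be monotone, assume Conditions~\ref{cond:marginal} and~\ref{cond:shift}, and let $\max\{\Var(R),(s+1)^2\}\le v\le m^2$. Then
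\[
T_s(h)\le C\,\frac{mJv}{(s+1)^2}\,\log^2(mJ),
\]
where $C$ depends only on $K$, $\epsilon$ and $\beta$. The bound is attained by evaluating $h$ at the end points of simultaneous confidence intervals.
\end{theorem}

All remaining proofs are in the Appendix. Theorem~\ref{thm:upper} rests on the observation that the number of undecided hypotheses is at most the change in $R$ under a common shift of the scores. The inequality of \cite{Hammersley1950} and \cite{ChapmanRobbins1951} bounds the mean of this change. The argument is an analogue of the classical bound $\sqrt m$ on the total influence of a monotone Boolean function \citep{ODonnell2014}.

A union bound over the $m$ confidence intervals costs a factor $\log m$. Under independence, most of this cost can be avoided when $s$ is small.

\begin{theorem}\label{thm:loglog}
Let $h$ be monotone, let $p_1,\ldots,p_m$ be independent and satisfy Condition~\ref{cond:marginal}, and let $\max\{\Var(R),(s+1)^2\}\le v\le m^2$. Then
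\[
T_s(h)\le C\,\frac{m^2v}{(s+1)^2}\,\log\{(s+1)\log m\},
\]
where $C$ depends only on $K$, $\epsilon$ and $\beta$.
\end{theorem}

The algorithm behind Theorem~\ref{thm:loglog} uses intervals so short that many of them may miss their p-values. It then checks, with fresh simulations, that no combination of misses capable of changing a decision has occurred. The division into estimation and verification is familiar from bandit problems \citep{Karnin2016}. The theorem of \cite{ParkPham2024} supplies a list of combinations to check which is short enough for false alarms to be rare. Only simulations are counted here, and no efficient way of computing that list is claimed.

For independent p-values satisfying Condition~\ref{cond:marginal}, Theorem~\ref{thm:loglog} has the following consequences.
\begin{enumerate}
\item All decisions of a closed testing procedure with monotone local tests \citep{Marcus1976} take $O(m^4\log\log m)$ simulations, although they may depend on $2^m-1$ unrelated tests.
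\item Any one prescribed decision of a monotone procedure takes $O(m^2\log\log m)$ simulations. To see this, apply the theorem to $h(p)\cap\{i\}$ with $v=1$ and $s=0$.
\item If $\Var(R)=O(m)$, all decisions take $O(m^3\log\log m)$ simulations.
\item Let $L(p)\in\{0,\ldots,m\}$ be non-increasing, for example a bound of \cite{GoemanSolari2011} on the number of true discoveries in a fixed set, built from monotone local tests. With $h(p)=\{1,\ldots,L(p)\}$, the theorem bounds the cost of determining $L(p)$ to within $s$.
\end{enumerate}

\section{Optimality of the bound}
\label{sec:lower}
The order \eqref{eq:law} cannot be improved, whether or not the algorithm uses confidence intervals.

\begin{theorem}\label{thm:lower}
Let $\epsilon,\beta\le1/10$. There are absolute constants $c,C,m_0>0$ such that the following holds whenever $m\ge m_0$ and $C(s+1)^2\le v\le m^2$.
\begin{enumerate}
\item[(a)] Let $J\ge2$, and let $p$ have uniform marginals and the equicorrelated Gaussian copula with $\one^\top\Sigma^{-1}\one=J$. Some monotone $h$ satisfies $\Var(R)\le v$ and
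\[
T_s(h)\ge c\,\frac{mJv}{(s+1)^2}.
\]
\item[(b)] Let $\alpha\in(0,1)$ and $v\ge2m$. There are independent, identically distributed p-values satisfying Condition~\ref{cond:marginal} with $K=8/\alpha$, and a monotone $h$, such that $\Var(R)\le v$ and
\[
T_s(h)\ge c_\alpha\,\frac{m^2v}{(s+1)^2},
\]
where $c_\alpha>0$ depends only on $\alpha$. Here $h$ is the Benjamini--Hochberg procedure with a data-dependent cap on its critical values. It controls the false discovery rate at level $\alpha$ for any independent p-values whose nulls are uniform.
\end{enumerate}
\end{theorem}

Taking $J=m$ and $v=m^2$ in Theorems~\ref{thm:loglog} and~\ref{thm:lower}(a) gives the worst case under independence.

\begin{corollary}\label{cor:four}
Fix $s$, $K\ge1$ and $\epsilon,\beta\le1/10$. For large $m$, the supremum of $T_s(h)$ over all monotone procedures and all independent p-values satisfying Condition~\ref{cond:marginal} lies between positive constant multiples of $m^4$ and $m^4\log\log m$.
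\end{corollary}

The procedures of Theorem~\ref{thm:lower} depend on a sum of $d$ rounded normal scores. For a grid width $\Delta>0$ and a set $\mathcal C\subseteq\{0,1\}^d$ of rounding patterns, let
\begin{equation}\label{eq:psi}
\Psi(x)=\min_{c\in\mathcal C}\sum_{i=1}^d\left\lfloor\frac{x_i}{\Delta}+\frac{c_i}2\right\rfloor ,
\end{equation}
with the convention $\infty-\infty=\infty$ for infinite scores. This function is non-decreasing. Write $x_i=\Delta(z_i+b_i/2+r_i)$ with $z_i\in\mathbb Z$, $b_i\in\{0,1\}$ and $r_i\in[0,1/2)$. Then
\begin{equation}\label{eq:split}
\Psi(x)=Z+\mu(b),\qquad Z=\sum_{i=1}^d z_i,\qquad \mu(b)=\min_{c\in\mathcal C}\langle b,c\rangle .
\end{equation}
The set $\mathcal C$ is chosen at random, much as in the random monotone functions of \cite{Talagrand1996}. For nearly all $b$ one has $\mu(b)\ge d/8$, whereas $\mu(\one-c)=0$ for $c\in\mathcal C$. These exceptional patterns are very unlikely, but a valid algorithm has to exclude them. The proof shows that this requires learning a fixed fraction of the bits $b_i$, at a cost of order $\Delta^{-2}$ per bit.

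\section{Conclusions}
\label{sec:conclusions}
Under Conditions~\ref{cond:marginal} and~\ref{cond:shift}, the runtime of a monotone procedure can be bounded without any further knowledge of its structure. The variance of its number of rejections is enough, and no bound in terms of $m$, $J$, $v$ and $s$ can be better by more than logarithms in the range of Theorem~\ref{thm:lower}. The dependence between the p-values changes the answer. For fixed $s$, the worst-case exponent of $m$ is four under independence. It is three under a Gaussian copula with a fixed common correlation $\rho\in(0,1/2)$, since then $J\to1/\rho$.

The lower bounds concern procedures constructed for the purpose, and their constants are poor. They do not imply that standard procedures are this expensive. They do show that monotonicity and control of the false discovery rate cannot by themselves give a smaller exponent. The dependence on $\epsilon$ and $\beta$ has not been optimised, and it remains open whether the factor $\log\log m$ in Corollary~\ref{cor:four} is necessary.

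\appendix
\section{Appendix}
Two known results are used. The first is the Hammersley--Chapman--Robbins inequality, a consequence of the Cauchy--Schwarz inequality: for bounded measurable $f$,
\begin{equation}\label{eq:hcr}
|\E f(X')-\E f(X)|\le\{\Var f(X)\;\chi^2(X'\|X)\}^{1/2}.
\end{equation}

For the second, a \emph{random set of density $\pi$} contains each element of $\{1,\ldots,m\}$ independently with probability $\pi$. Theorem~1.1 of \cite{ParkPham2024}, conjectured by \cite{KahnKalai2007}, gives an absolute constant $\kappa$ with the following property. Let $\mathcal F$ be a family of subsets of $\{1,\ldots,m\}$ that is closed under taking supersets. Suppose a random set of density $\pi\in(0,1)$ belongs to $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that
\begin{equation}\label{eq:pp}
\text{every member of $\mathcal F$ contains a member of $\mathcal G$,}\qquad
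\sum_{S\in\mathcal G}\Big(\frac{\pi}{\kappa\log m}\Big)^{|S|}\le\frac12 .
\end{equation}
In particular, all members of $\mathcal G$ are non-empty.

Throughout, $k=s+1$, and the value of $C$ may change from line to line.

\subsection{Auxiliary lemmas}
Let $G$ be a distribution function with a positive, symmetric, log-concave density $g$ on $\mathbb R$. The function $\psi(u)=g(G^{-1}(u))$ is concave on $(0,1)$ and symmetric about $1/2$. Put
\[
A_N=\int_{1/N}^{1/2}\frac{u}{\psi(u)^2}\,du .
\]
Concavity gives $\psi(u)\ge2u\psi(1/2)$ for $u\le1/2$, so $A_N=O(\log N)$. If $g(x)\propto\exp(-x^4)$, then $G(-x)\le g(x)/(4x^3)$ for $x>0$, and hence $\sup_NA_N=\int_0^\infty G(-x)/g(x)\,dx<\infty$.

\begin{lemma}\label{lem:interval}
Let $F$ have a density between $1/K$ and $K$, and let $\delta\in(0,1]$ and $\eta\in(0,1/2]$. There is a sequential rule $\mathcal I(\delta,\eta)$ for a single Bernoulli$(p)$ stream which, if it stops, returns an interval of length at most $\delta$. For every $p\in[0,1]$, the probability that it stops and misses $G^{-1}(F(p))$ is at most $\eta$. It stops almost surely if $0<p<1$. If $p\sim F$, its runtime $\sigma$ satisfies, for all $N\ge4$,
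\[
\E\min(\sigma,N)\le C\log(\eta^{-1}\log N)\,(\delta^{-2}A_N+\log N),
\]
where $C$ depends only on $K$.
\end{lemma}
\begin{proof}
At stage $j\ge1$, draw $n=2^j$ fresh simulations with mean $\hat p$. Let $I=\{t:n\kl(\hat p,t)\le\ell_j\}$, where $\kl$ is the Bernoulli Kullback--Leibler divergence and $\ell_j=\log(4j^2/\eta)$. Return $G^{-1}(F(I))$ if its length is at most $\delta$, and continue otherwise. By Chernoff's bound, $I$ misses $p$ with probability at most $\eta/(2j^2)\le1/4$. These probabilities sum to less than $\eta$.

Let $u=\min(p,1-p)>0$, and suppose that $p\in I$ and $n\ge100\ell_j/u$. We have
\[
\kl(\hat p,t)\ge(\sqrt{\hat p}-\sqrt t)^2+(\sqrt{1-\hat p}-\sqrt{1-t})^2 .
\]
Thus $\sqrt t$ and $\sqrt{1-t}$ each vary by at most $2\sqrt{\ell_j/n}$ over $I$, and every $t\in I$ has $|t-p|\le5\sqrt{u\ell_j/n}\le u/2$. It follows that $\min\{F(t),1-F(t)\}\ge u/(2K)$, so $\psi(F(t))\ge\psi(u)/(2K)$. Hence $G^{-1}\circ F$ has Lipschitz constant at most $2K^2/\psi(u)$ on $I$. The rule therefore stops at stage $j$ whenever $p\in I$ and
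\[
n\ge C\ell_j\,n_0(u),\qquad n_0(u)=\frac1u+\frac{u}{\delta^2\psi(u)^2}.
\]
Each such stage is passed with probability at most $1/4$, independently of the others, while the cost doubles from stage to stage. This proves termination.

Only the stages $j\le\lceil\log_2N\rceil$ affect $\min(\sigma,N)$, and for them $\ell_j\le C\log(\eta^{-1}\log N)$. So $\E\{\min(\sigma,N)\mid p\}\le C\log(\eta^{-1}\log N)\,n_0(u)$. Integrate this over $u\ge1/N$, and note that the event $u<1/N$ contributes at most $2K$.
\end{proof}

The next lemma provides the rounding patterns. Its second part is a random hitting set argument of the kind used by \cite{HausslerWelzl1987}.

\begin{lemma}\label{lem:code}
Let $\gamma=10^{-4}$. For all large $d$ there is a non-empty $\mathcal C\subseteq\{0,1\}^d$ with the following properties.
\begin{enumerate}
\item[(i)] The proportion of $b\in\{0,1\}^d$ with $\mu(b)<d/8$ is at most $e^{-d/100}$.
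\item[(ii)] Let $f:\{0,1\}^d\to[0,1]$ be a polynomial of degree at most $\gamma d$ with $f(\one-c)\le1/3$ for all $c\in\mathcal C$. Then the proportion of $b$ with $f(b)>1/2$ is less than $e^{-2\gamma d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C$ consist of $\lceil e^{d/100}\rceil$ independent uniform vectors. For independent uniform $b$ and $c$, the variable $\langle b,c\rangle$ is Binomial$(d,1/4)$, and it is below $d/8$ with probability at most $e^{-d/32}$. A union bound and Markov's inequality show that (i) fails with probability at most $2e^{d/50-d/32}\to0$.

A polynomial as in (ii) is a combination of the $L\le(e/\gamma)^{\gamma d}\le e^{d/500}$ Walsh characters of degree at most $\gamma d$, with coefficients in $[-1,1]$. Rounding them to the nearest multiple of $1/(12L)$ gives $\tilde f$ with $\|f-\tilde f\|_\infty\le1/24$. There are at most $(24L+1)^L$ possible $\tilde f$. If $\{\tilde f>11/24\}$ has proportion at least $e^{-2\gamma d}$, it contains no point $\one-c$, $c\in\mathcal C$, with probability at most $\exp(-e^{d/100-2\gamma d})$. By a union bound, all these sets are hit with probability tending to one. On that event, any $f$ exceeding $1/2$ on a proportion at least $e^{-2\gamma d}$ has $f(\one-c)>10/24>1/3$ for some $c\in\mathcal C$.
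\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Take $G=\Phi$, and regard $h$ and $R$ as functions of the scores $X$. Put
\[
\delta=\frac{\beta k}{6\sqrt{Jv}},\qquad \eta=\frac{\min(\epsilon,\beta/4)}m ,
\]
so that $J\delta^2\le1$. Run $\mathcal I(\delta,\eta)$ for every hypothesis, and let $l$ and $u$ be the vectors of lower and upper end points. Reject the hypotheses in $h(u)$, and declare those outside $h(l)$ not rejected. If all intervals cover their scores, then $h(u)\subseteq h(X)\subseteq h(l)$. Thus the algorithm is $\epsilon$-valid.

On the same event, the number of undecided hypotheses is at most the non-negative variable $R(X-\delta\one)-R(X+\delta\one)$. By \eqref{eq:hcr} and Condition~\ref{cond:shift},
\[
\E\{R(X-\delta\one)-R(X+\delta\one)\}\le2\sqrt{2Jv}\,\delta\le\beta k/2 .
\]
By Markov's inequality, at least $k$ hypotheses remain undecided with probability at most $\beta/2+\beta/4$.

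Finally, stop without any decision as soon as one call needs more than $N=C_1(mJ)^4$ simulations. This preserves validity. By Lemma~\ref{lem:interval}, the sum over all calls of $\E\min(\sigma,N)$ is at most $Cm\delta^{-2}\log^2N$. This bounds the expected runtime as claimed. Since $\delta^{-2}\le CJm^2$, it also shows that the time limit is reached with probability at most $Cm^3J\log^2(N)/N$. This is at most $\beta/4$ for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loglog}}
\begin{proof}
By Theorem~\ref{thm:upper}, we may assume that $m$ is large in terms of $K$, $\epsilon$ and $\beta$. Take $g(x)\propto\exp(-x^4)$, and regard $h$ and $R$ as functions of the independent scores $X_i=G^{-1}(F_i(p_i))$, which have density $g$. For a small constant $a\in(0,1)$, put
\[
\lambda=\log m,\qquad q=(k\lambda)^{-6},\qquad \pi=\frac1{k\lambda},\qquad \delta=\frac{ak}{\sqrt{mv}}\le\frac1{\sqrt m}.
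\]
The algorithm is first analysed without a time limit. To \emph{give up} means to report no decision, and a run that never ends reports none either.

\emph{Step 1.} For each $i$, obtain a wide interval from $\mathcal I(\lambda\delta,q/m)$ and a narrow one from $\mathcal I(\delta,q)$. Let $V_i$ be the point of the wide interval closest to the midpoint of the narrow one. Let $Y_i$ be $V_i$ plus an independent uniform variable on $[-2\delta,2\delta]$. If the wide interval covers $X_i$, then $|Y_i-X_i|\le2\lambda\delta$. If both intervals cover $X_i$, then $|V_i-X_i|\le\delta$.

\emph{Step 2.} For $S\subseteq\{1,\ldots,m\}$, let $\mathrm{Box}(S)$ be the closed box centred at $Y$ with half-width $2\lambda\delta$ in the coordinates in $S$ and $5\delta$ in the others. Let $u(S)$ be the number of hypotheses whose decision is not constant on $\mathrm{Box}(S)$. It is non-decreasing in $S$. Draw independent random sets $W_1,\ldots,W_k$ of density $\pi$ and an independent uniform $t\in\{0,\ldots,k-1\}$. Put
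\[
B=W_1\cup\cdots\cup W_t,\qquad \mathcal F=\{S:u(B\cup S)>u(B)\}.
\]
Give up if, given $Y$ and $B$, a fresh random set of density $\pi$ belongs to $\mathcal F$ with probability greater than $1/2$. Otherwise choose $\mathcal G$ as in \eqref{eq:pp}, as a function of $\mathcal F$.

\emph{Step 3.} For each $i$, let $Y_i'$ be the midpoint of a fresh call to $\mathcal I(\delta,q)$, and \emph{flag} $i$ if $|Y_i'-Y_i|>4\delta$. Give up if at least half of some $S\in\mathcal G$ is flagged. Otherwise report all decisions that are constant on $\mathrm{Box}(B)$.

\medskip
\emph{Validity.} Fix any $p$. Some wide interval misses with probability at most $q$. Suppose none does, and let $E=\{i:|Y_i-X_i|>5\delta\}$, so that $X\in\mathrm{Box}(B\cup E)$. If a decision that is constant on $\mathrm{Box}(B)$ is wrong at $X$, then $E\in\mathcal F$. Hence $E$ contains some $S\in\mathcal G$, which can be selected before Step~3. An element of $S$ escapes being flagged only if its fresh interval misses. By Markov's inequality, more than half of $S$ escapes with probability at most $2q$. The error probability is thus at most $3q\le\epsilon$.

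\medskip
\emph{Step 2 usually succeeds.} Now let $p$ be random. Put $W=W_1\cup\cdots\cup W_k$ and $\theta=\E\min\{u(W),k\}/k$. The sequence $u(W_1\cup\cdots\cup W_j)$, $0\le j\le k$, increases strictly at most $\min\{u(W),k\}$ times. Therefore $\PP(W_{t+1}\in\mathcal F)\le\theta$, and Step~2 gives up with probability at most $2\theta$. Also $\PP(u(B)\ge k)\le\theta$.

To bound $\theta$, let $\xi_i=8\delta$ if $i\notin W$ and $|V_i-X_i|\le\delta$, and let $\xi_i=4\lambda\delta$ otherwise. If all wide intervals cover, $\mathrm{Box}(W)$ lies between $X-\xi$ and $X+\xi$. Given $X$, the $\xi_i$ are independent and take the larger value with probability at most $1/\lambda+2q\le2/\lambda$. By increasing them at random, we can make this probability exactly $2/\lambda$. They are then independent of $X$, with $\E(\xi_i)\le16\delta$ and $\xi_i\le1$.

We have $\|g(\cdot-r)/g-1\|_{L^2(g)}\le C|r|$ for $|r|\le1$, because $\int\sup_{|r|\le1}g'(x-r)^2/g(x)\,dx$ is finite. Minkowski's inequality gives $\chi^2(X_i\pm\xi_i\|X_i)\le C(\E\xi_i)^2\le C\delta^2$. By independence, for small $a$,
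\[
\chi^2(X\pm\xi\|X)\le\exp(Cm\delta^2)-1\le2Ca^2k^2/v .
\]
Monotonicity and \eqref{eq:hcr} now yield
\[
\theta\le q+k^{-1}\E\{R(X-\xi)-R(X+\xi)\}\le q+Ca .
\]
Fix $a$, depending only on $\beta$, so that $3\theta\le\beta/2$ for large $m$.

\medskip
\emph{Step 3 usually succeeds.} Call $i$ \emph{ordinary} if $|X_i|\le\lambda$ and $|Y_i-X_i|\le2\lambda\delta$. All indices are ordinary with probability $1-o(1)$. The density of $Y_i$ at $y$ given $X_i=x$ is
\[
\PP(|V_i-y|\le2\delta\mid X_i=x)/(4\delta).
\]
It is at least $1/(8\delta)$ if $|y-x|\le\delta$, and at most $q/(2\delta)$ if $|y-x|>3\delta$. Since $\lambda^4\delta\to0$, we have $g(x)/g(y)\in[1/2,2]$ whenever $|y|\le\lambda+1$ and $|x-y|\le2\lambda\delta$. Bayes' formula gives
\[
\PP(i\text{ ordinary},\ |Y_i-X_i|>3\delta\mid Y_i=y)\le\frac{4\lambda q\,g(y)}{g(y)/8}=32\lambda q
\]
for $|y|\le\lambda+1$. For other $y$ this probability is zero.

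A flagged index has $|Y_i-X_i|>3\delta$ or a fresh interval that misses. The triples $(X_i,Y_i,Y_i')$ are independent of each other and of $B$. Given $Y$ and $B$, the events that $i$ is both ordinary and flagged are therefore independent, each with probability at most $33\lambda q$. The conditional probability that at least half of some $S\in\mathcal G$ is ordinary and flagged is at most
\[
\sum_{S\in\mathcal G}\big(2\sqrt{33\lambda q}\big)^{|S|}
=\sum_{S\in\mathcal G}\zeta^{|S|}\Big(\frac{\pi}{\kappa\lambda}\Big)^{|S|}\le\frac\zeta2,
\qquad \zeta=2\kappa k\lambda^2\sqrt{33\lambda q}=O(\lambda^{-1/2}).
\]
So Step~3 gives up with probability $o(1)$.

\medskip
\emph{Runtime.} Give up as soon as one call needs more than $N=m^6$ simulations. This preserves validity. By Lemma~\ref{lem:interval} and the boundedness of $A_N$, the expected truncated runtime is at most $C\log(k\lambda)(\delta^{-2}+\lambda)$ for a narrow interval and $C\lambda\{(\lambda\delta)^{-2}+\lambda\}$ for a wide one. Since $\delta^{-2}\ge m$, the total is at most $Cm\delta^{-2}\log(k\lambda)$, as claimed. This is $o(N)$, so the time limit is reached with probability $o(1)$. Altogether, more than $s$ hypotheses remain undecided with probability at most $\beta/2+o(1)\le\beta$.
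\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Both parts use the following setting. Let $d\le m$ be large. Let $X\in\mathbb R^d$ be an equicorrelated Gaussian vector with standard normal marginals whose average $\bar X$ has variance $1/J$, where $J\ge2$. Its correlation $\rho$ lies in $(-1/(d-1),1/2)$. Let $p_i=F^{-1}(\Phi(X_i))$ for $i\le d$, with $F$ as in Condition~\ref{cond:marginal}. Let the remaining p-values $p'$, if any, be independent of $X$. For an integer $M\ge14/\gamma$, define $\Psi$ by \eqref{eq:psi}, with $\mathcal C$ from Lemma~\ref{lem:code} and
\[
\Delta=\frac1{M\sqrt J}.
\]

\emph{The bits are diffuse.} In the notation of \eqref{eq:split}, put $y=X-\Delta b/2$. This vector determines $Z$. Call $y$ \emph{regular} if $\|y-\bar y\one\|_2\le3\sqrt d$ and $|\bar y|\le4/\sqrt J$. The variable $\sqrt J\bar X$ is standard normal, and $\|X-\bar X\one\|_2^2/(1-\rho)$ is chi-squared with $d-1$ degrees of freedom. Hence $y$ is regular with probability at least $0.99$ for large $d$.

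A regular $y$ has $|Z|\le5Md$. Thus $j^*=\lceil8Z/d\rceil$ satisfies
\begin{equation}\label{eq:level}
|j^*|\le40M,\qquad Z\le j^*d/8<Z+d/8 .
\end{equation}
Given $y$, the probability of $b$ is proportional to $\exp\{-Q(y+\Delta b/2)\}$, where
\[
Q(x)=\frac{\|x-\bar x\one\|_2^2}{2(1-\rho)}+\frac{J\bar x^2}2 .
\]
For regular $y$ and every $b$,
\[
|Q(y+\Delta b/2)-Q(y)|\le(3\Delta+\Delta^2/4)d+2\sqrt J\Delta+J\Delta^2/8\le7d/M\le\gamma d/2 .
\]
Consequently,
\begin{equation}\label{eq:diffuse}
\PP(b\mid y,p')\le e^{\gamma d}\,2^{-d}.
\end{equation}

\emph{A general lower bound.} Let $\mathcal A$ be an event determined by $(y,p')$, with $\PP(\mathcal A)\ge0.9$. Suppose that on $\mathcal A$ the vector $y$ is regular and $(y,p')$ determines a set $D$ of at least $k$ hypotheses such that, for every $b\in\{0,1\}^d$,
\begin{equation}\label{eq:D}
h\text{ rejects all of $D$ if }\mu(b)=0,\qquad h\text{ rejects none of $D$ if }\mu(b)\ge d/8 .
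\end{equation}
We claim that, for some $c_K>0$ depending only on $K$,
\begin{equation}\label{eq:claim}
T_s(h)\ge c_K\,d/\Delta^2=c_K\,dJM^2 .
\end{equation}

Fix an algorithm admitted in the definition of $T_s(h)$, and fix $(y,p')\in\mathcal A$. The functions $x\mapsto\{F^{-1}(\Phi(x))\}^{1/2}$ and $x\mapsto\{1-F^{-1}(\Phi(x))\}^{1/2}$ are Lipschitz with a constant depending only on $K$, because $\Phi'/\sqrt{\Phi(1-\Phi)}$ is bounded. So the Hellinger distance between the laws of one simulation of stream $i$ under $b_i=0$ and $b_i=1$ is at most $C_K\Delta$.

Let $n=\lfloor\gamma^2/(4C_K\Delta)^2\rfloor$. The laws $P_{i,0}$ and $P_{i,1}$ of the first $n$ simulations have total variation distance at most $C_K\Delta\sqrt n\le\gamma/4$. They can therefore be written as
\[
P_{i,b_i}=(1-\gamma/4)P_i+(\gamma/4)P_{i,b_i}'
\]
for probability measures $P_i$, $P_{i,0}'$ and $P_{i,1}'$.

Put $N=\gamma d(n+1)/2$. The algorithm can be imitated by a randomised decision tree that reads bits of $b$, as follows. Select each $i\le d$ independently with probability $\gamma/4$, and abort if more than $\gamma d/2$ indices are selected. For large $d$ this happens with probability at most $0.01$. Read the selected bits. Generate the first $n$ outcomes of stream $i$ from $P_{i,b_i}'$ if $i$ is selected, and from $P_i$ otherwise. Run the algorithm, reading $b_i$ when it requests outcome $n+1$ of stream $i$, and abort if it requests more than $N$ simulations in total. The streams belonging to $p'$ need no bits. The tree reads at most $\gamma d/2+N/(n+1)=\gamma d$ bits.

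Let $\mathcal E$ be the event that $\tau\le N$ and some hypothesis in $D$ is declared not rejected. Let $f(b)$ be the probability that the tree does not abort and $\mathcal E$ occurs. Then
\[
f(b)\le\PP(\mathcal E\mid y,p',b)\le f(b)+0.01 .
\]
As an average of decision trees of depth at most $\gamma d$, the function $f$ is a polynomial of degree at most $\gamma d$ \citep{NisanSzegedy1994}. For $c\in\mathcal C$ we have $\mu(\one-c)=0$, so $\mathcal E$ implies an error at $b=\one-c$. Validity gives $f(\one-c)\le\epsilon\le1/3$. Lemma~\ref{lem:code}(ii) and \eqref{eq:diffuse} then show that
\[
\PP(\mathcal E\mid y,p')\le1/2+e^{-\gamma d}+0.01\le0.52 .
\]
Lemma~\ref{lem:code}(i) and \eqref{eq:diffuse} show that $\PP(\mu(b)<d/8\mid y,p')\le0.01$.

Suppose that $\mathcal A$ occurs, $\mu(b)\ge d/8$, no decision is wrong, and at most $s$ hypotheses are undecided. Then some hypothesis in $D$ is declared not rejected, so either $\mathcal E$ occurs or $\tau>N$. Therefore
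\[
\PP(\tau>N)\ge0.9-0.01-\epsilon-\beta-0.52\ge0.17 .
\]
Since $n+1\ge\gamma^2/(4C_K\Delta)^2$, this proves \eqref{eq:claim}.

\medskip
\emph{Part (a).} Take $d=m$, $F$ uniform and $M=\lfloor\sqrt v/(81k)\rfloor$. Then $M\ge14/\gamma$ if the constant $C$ in the theorem is large. Choose disjoint sets $D_j$, $|j|\le40M$, of $k$ hypotheses each. This is possible because $81Mk\le\sqrt v\le m$. Let $h$ reject $D_j$ exactly when $\Psi(X)\le jd/8$, and reject nothing else. Then $h$ is monotone, and $\Var(R)\le v$ because $0\le R\le\sqrt v$. By \eqref{eq:split} and \eqref{eq:level}, the set $D=D_{j^*}$ satisfies \eqref{eq:D} for every regular $y$. So \eqref{eq:claim} gives (a).

\medskip
\emph{Part (b).} Let all p-values be independent with distribution function $F$, whose density is $8/\alpha$ on $[0,\alpha/16]$ and constant on the rest of $[0,1]$. Thus $F(\alpha/16)=1/2$ and Condition~\ref{cond:marginal} holds with $K=8/\alpha$. In the setting above, take
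\[
d=J=\lfloor m/2\rfloor,\qquad M=\lfloor10^{-5}\sqrt v/k\rfloor,\qquad w=100k/m .
\]
Again $M\ge14/\gamma$ for large $C$. Define the cap $t(p)$ by
\[
F(t(p))=\tfrac14+w\cdot\#\{j:|j|\le40M,\ \Psi(X)\le jd/8\}.
\]
Since $81Mw\le1/4$, we have $t(p)\le\alpha/16$. Let $h$ be the step-up procedure with critical values $\min\{\alpha r/m,t(p)\}$, $r=1,\ldots,m$. It is monotone because $t$ is non-increasing. Every rejected p-value is at most $\alpha R/m$, and $R$ is non-increasing in each p-value. Any procedure with these two properties has false discovery rate at most $\alpha$ for independent p-values with uniform nulls \citep{BlanchardRoquain2008}.

Let $\Omega$ be the event that at least $m/10$ indices $i>d$ have $F(p_i)\le1/4$. The expected number is at least $m/8$, so $\PP(\Omega^c)$ is exponentially small in $m$. On $\Omega$, whatever $X$ is, $h$ rejects exactly the hypotheses with $p_i\le t(p)$, because $t(p)\le\alpha/10$. Then $R$ lies between the numbers of indices with $F(p_i)\le1/4$ and with $F(p_i)\le1/4+81Mw$. Both are binomial, so for large $m$,
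\[
\Var(R)\le\E(R-m/4)^2\le m/2+(81Mwm)^2+m^2\PP(\Omega^c)\le m+v/100\le v .
\]

For regular $y$, let $D$ consist of the indices $i>d$ with
\[
w(40M-j^*)<F(p_i)-\tfrac14\le w(40M-j^*+1).
\]
On $\Omega$, each of them is rejected exactly when $\Psi(X)\le j^*d/8$, so \eqref{eq:D} holds. Given $y$, the size of $D$ is binomial with mean at least $50k$. By Chebyshev's inequality, it is at least $k$ with probability at least $0.97$. Hence the event $\mathcal A$ that $y$ is regular, $\Omega$ occurs and $|D|\ge k$ has probability at least $0.9$. Now \eqref{eq:claim} gives $T_s(h)\ge c_Kd^2M^2$, which proves (b).
\end{proof}

\end{document}
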